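# WHAT THE LOOP LEARNS: CYCLIC CONTRASTIVE ESTIMATION IS SCALE-FREE SCORE MATCHING IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

GORI-CE trains an energy $U$ by asking a softmax classifier to find the data point on a random Gaussian loop through it. We determine what this loss measures in high dimension. Under smoothness and stability conditions, the loss of a finely sampled loop is, up to a constant and a vanishing error,

$$-\log\|\nabla U\|^2+\psi(2\nu)-2\psi(\nu),\qquad \nu=\Delta U/\|\nabla U\|^2,$$

where $\psi$ is the digamma function. The loop need not be small. At a typical data point, the excess loss is minus the log squared cosine between the model and data scores, plus an explicit penalty on their relative length. Neither independence of coordinates nor log-concavity is assumed. As a consequence, on elliptical data whose variance ranges over a factor $\Lambda$, the cycle asymptotically attains the Cramér–Rao bound for the shape without tuning. Score matching, Conditional NCE and Energy Discrepancy have efficiency $O(1/\log\Lambda)$ on the same data, the last two at every Gaussian noise level and with any subexponential number of negatives.

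## 1 INTRODUCTION

Local contrastive methods fit an unnormalized model by comparing each data point with random perturbations of it. Conditional NCE (CNCE) uses one perturbation at a time (Ceylan & Gutmann, 2018). Energy Discrepancy (ED) uses many, drawn around a shared anchor (Schröder et al., 2023). Both are understood through their limits. They become score matching (Hyvärinen, 2005) as the noise vanishes, and ED with infinitely many negatives approaches maximum likelihood as the noise grows.

Anonymous (2026) recently placed these methods in a framework of generation graphs and proposed GORI-CE, whose negatives lie on a Gaussian loop. That work proves consistency, notes that a loop holds both near and far negatives, and suggests that this helps in high dimension. It does not determine how the softmax weighs the different distances. We therefore ask: **which discrepancy between model and data does the cycle measure when the dimension is large?**

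The answer is a new objective with a closed form. Along the loop, the energy behaves like a Brownian motion with drift. The softmax concentrates on an arc of duration about $1/\|\nabla U(x)\|^2$, so the model chooses its own noise level at each data point.

We first compute the resulting loss and show that distant negatives act as a barrier (Section 3). We then express the excess loss through the angle and relative length of the model and data scores, for smooth data that may have exponentially many modes (Section 4). Finally, we prove that the cycle can be more efficient than every tuning of CNCE and ED by an arbitrarily large factor (Section 5). To our knowledge, this is the first such separation.

## 2 Preliminaries and background

Let $U$ be an energy on $\mathbb R^d$. For a data point $X_0=x$ and negatives $X_1,\dots,X_J$, the loss, its mean over pools, and the softmax weights are

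$$\ell=\log\sum_{j=0}^J e^{U(x)-U(X_j)},\qquad \mathcal L(U\mid x)=\mathbb E[\ell\mid X_0=x],\qquad w_j=\frac{e^{-U(X_j)}}{\sum_k e^{-U(X_k)}}.$$

**Cycle and anchor.** Following Anonymous (2026), we index samplers by their per-coordinate RMS displacement $v$. The *cycle* is the Gaussian pool with $\mathbb EX_j=x$ and

$$\operatorname{Cov}(X_j-X_k)=t\,\frac{r(J+1-r)}{J+1}I_d,\qquad r=|j-k|,\qquad t=\frac{6v^2}{J+2}.$$

Its coordinates are independent, and its duration $T=(J+1)t$ lies in $[4v^2,6v^2]$. The *anchor* is $X_j=x+v(\xi+\xi_j)/\sqrt2$, with independent standard Gaussian vectors $\xi,\xi_j$. It gives finite-particle ED, and Gaussian CNCE when $J=1$.

Both samplers hide the origin. If $X_0$ has density proportional to $e^{-U}$ and the labels are rotated at random, then the softmax weights are the posterior probabilities of the origin.

**Score matching.** Hyvärinen's loss is $\frac12\|\nabla U\|^2-\Delta U$. Its derivative in a direction $f$ is $\nabla U\cdot\nabla f-\Delta f$.

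**Regular energies.** Fix $K\ge1$. Let $\mathcal U_K$ consist of the $C^3$ energies satisfying, everywhere,

$$\|\nabla^2U\|_{\rm op}\le K,\qquad \|\nabla\Delta U\|\le K\sqrt d.$$

For suitable $K$, it contains $\|x\|^2/2+\sum_i\varphi((Mx)_i)$ whenever $M$ has $O(d)$ rows and bounded operator norm, and $\varphi'',\varphi'''$ are bounded. Such energies can have $2^d$ local minima.

We write $P_sU(x)=\mathbb E\,U(x+\sqrt s\,\xi)$. Limits are taken as $d\to\infty$, and $U,x,J,v$ may depend on $d$. Unless stated otherwise, $v\le K$ and the constants $c,C>0$ depend only on $K$.

## 3 The cyclic loss in high dimension

We consider the regime

$$dv^2\to\infty,\qquad J/(dv^2)\to\infty. \tag{1}$$

It includes every fixed $v$ with $J\gg d$, and places no upper limit on $J$.

### 3.1 A closed form

**Definition 1 (Stable point).** A point $x$ is *$K$-stable* for $U$ if $d/K\le\|\nabla U(x)\|^2\le Kd$ and

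$$P_sU(x)-U(x)\ge ds/K\qquad\text{for }0\le s\le\tfrac32v^2.$$

The second condition says that adding noise raises the mean energy, at every noise level in the pool. It holds everywhere if $\Delta U\ge2d/K$. Section 4 shows that near the true model it holds at typical data points without any such assumption.

Define the *scale-free score*

$$\mathcal S(U\mid x)=-\log\|\nabla U(x)\|^2+\psi(2\nu)-2\psi(\nu),\qquad \nu=\frac{\Delta U(x)}{\|\nabla U(x)\|^2}.$$

A change of units in $\mathbb R^d$ leaves $\nu$ fixed and shifts $\mathcal S$ by a constant that is the same for all models.

**Theorem 2 (Limit of the cyclic loss).** *For the cycle in regime (1),*

$$\mathcal L(U\mid x)=\log(2/t)+\mathcal S(U\mid x)+o(1),$$

*uniformly over $U\in\mathcal U_K$ and $K$-stable points $x$.*

The tuning parameters $v$ and $J$ thus survive only in an additive constant. Gradients converge as well.

**Corollary 3 (Gradients).** *For the cycle in regime (1), suppose that for all $|\varepsilon|\le1/K$ the energy $U+\varepsilon f$ lies in $\mathcal U_K$ and $x$ is $K$-stable for it. Then, uniformly, at $\varepsilon=0$,*

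$$\partial_\varepsilon\mathcal L(U+\varepsilon f\mid x)=\partial_\varepsilon\mathcal S(U+\varepsilon f\mid x)+o(1)=O(1).$$

*If $\nu\to1$, this derivative equals*

$$\frac{2}{\|\nabla U\|^2}\,\big(\nabla U\cdot\nabla f-\Delta f\big)+o(1). \tag{2}$$

Equation (2) is the score-matching gradient, normalized at each point by the squared length of the score. Sharp regions of the data therefore do not outweigh broad ones.

### 3.2 Distant negatives and the size of the pool

The far side of the loop does not appear in Theorem 2. Its role is to penalize models for which noise lowers the mean energy.

**Proposition 4 (Barrier).** *Let $U\in\mathcal U_K$ and $\|\nabla U(x)\|^2\le Kd$. Put $n=dv^2$ and $V=\max_{0\le s\le T/4}\{U(x)-P_sU(x)\}$. For the cycle in regime (1) and large $d$,*

$$-C\le\mathcal L(U\mid x)+\log(td)-V\le C\sqrt{n\log n}.$$

A violation of order $n$ costs order $n$, whereas the losses of stable models differ by $O(1)$. The next bound shows why the near negatives are needed.

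**Proposition 5 (Flatness).** *Let $x$ be $K$-stable for $U\in\mathcal U_K$. For any pool with marginals $X_j\sim\mathcal N(x,s_jI_d)$ and $s_j\le\frac32v^2$,*

$$0\le\mathcal L(U\mid x)\le C\sum_{j=1}^Je^{-cds_j}.$$

For the anchor, the bound is $CJe^{-cdv^2}$. At fixed $v$ and subexponential $J$, all stable models receive asymptotically zero loss, whether correct or not. For the cycle, $s_j\ge\frac t2\min(j,J+1-j)$, so the loss vanishes if $J/(dv^2)\to0$. The threshold $J\asymp dv^2$ in (1) therefore has the right order. The proofs for this section are in Appendix A.

## 4 Matching the direction and length of the score

Let $p=e^{-U_*}$ be the data density. Hyvärinen's argument replaces $\Delta U$ by $\nabla U\cdot\nabla U_*$ under an expectation. This does not apply to $\mathcal S$, which is nonlinear in $\Delta U$. In high dimension, however, the replacement is valid at individual data points: at stable points the two quantities have order $d$, while their difference typically has order $\sqrt d$.

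Let $\vartheta(x)$ be the angle between $\nabla U(x)$ and $\nabla U_*(x)$, and let $\gamma$ be Euler's constant. Define

$$\mathcal D(x)=-\log\cos^2\vartheta+H\!\left(\frac{\nabla U\cdot\nabla U_*}{\|\nabla U\|^2}\right),\qquad H(\nu)=\psi(2\nu)-2\psi(\nu)+2\log\nu-1-\gamma,$$

with $\mathcal D=\infty$ when $\nabla U\cdot\nabla U_*\le0$.

**Theorem 6 (Excess loss).** *Consider the cycle in regime (1). Let $U,U_*\in\mathcal U_K$ and $X\sim p$, and assume $\mathbb E\|\nabla U(X)\|^2\le Kd$.*

1. *For every $\varepsilon>0$, the probability that $X$ is $K$-stable for both energies and*
$$|\mathcal L(U\mid X)-\mathcal L(U_*\mid X)-\mathcal D(X)|>\varepsilon$$
*tends to zero, uniformly in $U$ and $U_*$.*
2. *We have $\mathcal D(x)\ge0$, with equality exactly when $\nabla U(x)=\nabla U_*(x)\ne0$.*
3. *There are $\varepsilon_0>0$ and $K'\ge K$, depending only on $K$, with the following property. Suppose $\Delta(U-U_*)\ge-\varepsilon_0d$ everywhere. Outside an event of probability $C/d$, if both squared gradient norms at $X$ lie in $[d/K,Kd]$, then $X$ is $K'$-stable for both energies.*

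By part 3, the formula holds on a neighborhood of the truth whose size does not shrink with $d$, however multimodal the data are. The proof is in Appendix B.

To interpret $\mathcal D$, split the score error $\nabla U-\nabla U_*$ into components $e_\parallel$ and $e_\perp$ along and across $\nabla U_*$. Since $H''(1)=6-4\zeta(3)$, to second order in the relative error,

$$\mathcal D\approx\frac{\|e_\perp\|^2+(3-2\zeta(3))\|e_\parallel\|^2}{\|\nabla U_*\|^2},\qquad 3-2\zeta(3)\approx0.596.$$

The cycle thus measures *relative* score error. It is also local: two stable models with the same scores at the data have the same limiting loss, even if they weight separated modes differently.

## 5 Efficiency on data with many scales

We now show that this normalization improves estimation. Fix $\Lambda>1$. Choose a smooth $\phi$ on $[0,\infty)$ with $\phi'>0$ and $\phi''$ compactly supported, such that $\phi=\log$ on $[1,\Lambda]$ and $\phi>\log$ elsewhere. For a symmetric matrix $A$ with trace zero and operator norm one, let

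$$U_\theta(x)=\frac d2\,\phi\big(x^\top e^{\theta A}x/d\big).$$

At the true value $\theta=0$, the per-coordinate variance $u=\|X\|^2/d$ is asymptotically log-uniform on $[1,\Lambda]$. This resembles the scale mixtures used to model natural images (Wainwright & Simoncelli, 2000).

For each data point, average the loss over $N$ independent pools and call the result $\bar\ell$. We define efficiency as the Cramér–Rao bound divided by the usual sandwich variance:

$$\mathrm{eff}=\frac{(\mathbb E\,\partial_\theta^2\bar\ell)^2}{\mathbb E(\partial_\theta\bar\ell)^2\;\operatorname{Var}(\partial_\theta U_\theta(X))}\bigg|_{\theta=0}.$$

For score matching, $\bar\ell$ is Hyvärinen's loss.

**Theorem 7 (Separation).**

1. *For the cycle in regime (1) and any $N=N_d$,*
$$\mathrm{eff}=(1+o(1))\,\frac{4N}{4N+d}.$$
2. *For score matching,*
$$\mathrm{eff}\to\frac{2(\Lambda-1)}{(\Lambda+1)\log\Lambda}.$$
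3. *For the anchor, with any $v=v_d>0$ and any $J,N$ satisfying $\log(NJ)=o(d)$,*
$$\limsup\mathrm{eff}\le C_*/\log\Lambda,$$
*where $C_*$ is an absolute constant.*

With $N\gg d$, the cycle is asymptotically as efficient as maximum likelihood, and its settings need not depend on $\Lambda$. Since $dv^2$ may grow arbitrarily slowly, any budget of energy evaluations per data point that grows faster than $d$ suffices. Part 3 allows the anchor to be tuned with full knowledge of the data distribution. Its case $J=1$ is CNCE averaged over $N$ independent negatives. The proof is in Appendix C.

## 6 Related work

**Local contrastive objectives.** The closest work is Anonymous (2026), from which we take the cycle and the hidden-origin property. The small-noise limits of Ceylan & Gutmann (2018) and Schröder et al. (2023) hold in fixed dimension and give Hyvärinen's loss. On the real line, proper local scoring rules of order two are affine in the second derivative (Parry et al., 2012; Ehm & Gneiting, 2012). The score $\mathcal S$ is not of that form, and its validity comes from high-dimensional concentration.

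**Efficiency and weighting.** Koehler et al. (2023) relate the efficiency of score matching to isoperimetry. Lee et al. (2023) prove exponential flatness for NCE with global Gaussian noise, and Proposition 5 is a local estimate in that spirit. Song & Ermon (2019) weight noise levels by the inverse squared score norm, and Barp et al. (2019) study position-dependent weights. Tyler (1987) removes the radial scale of elliptical data directly. These methods build in a normalization by design, whereas the cycle produces one from the energy.

**Multiproposal sampling.** The Gaussian behavior of energy increments at variance $1/d$ is familiar from Roberts et al. (1997). Pozza & Zanella (2024) bound the gain from many Gaussian proposals of a common variance. Glatt-Holtz et al. (2026) study infinite-proposal limits of Markov kernels.

**Tools.** The digamma terms come from the identity of Dufresne (1990). Related exponential functionals arise in disordered systems (Comtet et al., 1998) and change-point estimation (Novikov & Kordzakhia, 2013). Our pointwise integration by parts uses the integrated $\Gamma_2$ identity (Bakry & Émery, 1985), known in statistics as a second-order Stein formula (Bellec & Zhang, 2021).

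## 7 Conclusion

In high dimension, the cyclic loss is an explicit scale-free form of score matching. Near negatives compare the direction and length of the model score with those of the data score, and distant negatives supply a barrier. This gives the cycle a provable advantage on data with many scales.

The results have several limits. Theorem 2 gives no rate and does not cover the boundary of the stable set. Theorem 6 holds in probability over the data point. Theorem 7 concerns one family, and does not exclude that mixing anchors over many noise levels would match the cycle. Finally, the real-data experiments of Anonymous (2026) use $J=19$, so we do not claim that these asymptotics predict their numerical results.

## A Proofs for the cyclic limit

### A.1 Gaussian estimates

For $U\in\mathcal U_K$, the identity $P_sU-U=\frac12\int_0^sP_r\Delta U\,dr$ gives

$$|\partial_sP_sU|\le \tfrac12Kd,\qquad \big|P_sU-U-\tfrac s2\Delta U\big|\le\tfrac13Kd\,s^{3/2}. \tag{3}$$

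For a smooth function $F$ of a standard Gaussian vector, we use the Poincaré inequality $\operatorname{Var}F\le\mathbb E\|\nabla F\|^2$ and the Maurey–Pisier inequality (Pisier, 1986):

$$\mathbb Ee^{\lambda(F-\mathbb EF)}\le\mathbb Ee^{\pi^2\lambda^2\|\nabla F\|^2/8}.$$

**Lemma 8 (Energy increments).** *Let $U\in\mathcal U_K$ and $\|\nabla U(x)\|^2\le Kd$. Suppose the coordinate pairs of $(Y-x,Y'-x)$ are i.i.d. centered Gaussian pairs, with variances at most $2K^2$ and $\operatorname{Var}(Y_i-Y_i')\le\delta$. Then $F=U(Y)-U(Y')$ satisfies*

$$\mathbb Ee^{\lambda(F-\mathbb EF)}\le e^{C\lambda^2d\delta}\qquad\text{whenever }\lambda^2\delta\le c.$$

*Proof.* Write $Y=x+k_1\xi_1+k_2\xi_2$ and $Y'=x+k_1'\xi_1+k_2'\xi_2$. The gradient of $F$ in $(\xi_1,\xi_2)$ is

$$(k-k')\otimes\nabla U(Y)+k'\otimes(\nabla U(Y)-\nabla U(Y')).$$

Its norm is at most $\sqrt\delta(\sqrt{Kd}+K\|Y-x\|)+\sqrt2K^2\|Y-Y'\|$. Its square is therefore at most $C\delta(d+Q+Q')$, where $Q,Q'$ are possibly dependent $\chi_d^2$ variables. Apply Maurey–Pisier, Cauchy–Schwarz, and the bound $\mathbb Ee^{yQ}\le e^{2yd}$ for $0\le y\le1/4$. □

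In particular, suppose $s\le2K^2$ and $P_sU(x)-U(x)\ge c'ds$. Taking $Y'=x$ and a small fixed $\lambda\in(0,1/2]$ gives

$$\mathbb Ee^{-\lambda(U(x+\sqrt s\xi)-U(x))}\le e^{-cds}, \tag{4}$$

where $\lambda$ and $c$ depend only on $K$ and $c'$.

*Proof of Proposition 5.* Subadditivity of $y\mapsto y^\lambda$ gives

$$0\le\lambda\ell\le\log\Big(1+\sum_{j\ge1}e^{-\lambda(U(X_j)-U(x))}\Big).$$

Use $\log(1+y)\le y$ and (4). □

### A.2 Splitting the loop into arcs

Let $W$ be a two-sided standard Brownian motion in $\mathbb R^d$. Set

$$X(s)=x+W_s-\frac sT(W_{T/2}-W_{-T/2}),\qquad |s|\le T/2.$$

Each coordinate of $X(s)-X(s')$ has variance $\sigma(s-s')$, where $\sigma(s)=|s|(1-|s|/T)$. Hence the values of $X$ on the grid

$$\mathcal T=\{rt:r\in\mathbb Z,\ -T/2<rt\le T/2\}$$

have the law of the cyclic pool, with indices read modulo $J+1$. For $|s|\le T/2$ we have $|s|/2\le\sigma(s)\le T/4\le\frac32v^2$. Regime (1) says that $td\to0$ and $Td\to\infty$.

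Put $D(s)=U(X(s))-U(x)$. By (3), its mean $P_{\sigma(s)}U(x)-U(x)$ is $Kd$-Lipschitz in $s$. For large $d$, Lemma 8 therefore gives

$$\mathbb Ee^{D(s)-D(s')}\le C\qquad\text{if }|s-s'|\le1/d. \tag{5}$$

For $k\in\mathbb Z$, define

$$\mathcal T_k=\mathcal T\cap[k/d,(k+1)/d),\qquad Z_k=td\sum_{s\in\mathcal T_k}e^{-D(s)},\qquad Z=\sum_kZ_k.$$

Then $\ell=\log Z-\log(td)$, and each arc has at most $2/(td)$ points. Choose a point $s_k$ in each nonempty arc. For all sufficiently small $\lambda>0$, Cauchy–Schwarz and Jensen's inequality, followed by (5) and Lemma 8, give

$$\begin{aligned}\mathbb EZ_k^\lambda&\le\big(\mathbb Ee^{-2\lambda D(s_k)}\big)^{1/2}\Big(td\sum_{s\in\mathcal T_k}\mathbb Ee^{D(s_k)-D(s)}\Big)^{\lambda}\\&\le C\exp\big(-\lambda\,\mathbb ED(s_k)+C\lambda^2d\,\sigma(s_k)\big).\end{aligned} \tag{6}$$

*Proof of Proposition 4.* We have $V=\max_{0\le s\le T/2}(-\mathbb ED(s))$, and there are at most $Cn$ nonempty arcs. By (6),

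$$\mathbb E\log Z\le\frac1\lambda\log\sum_k\mathbb EZ_k^\lambda\le V+\frac{\log(Cn)}\lambda+C\lambda n.$$

Take $\lambda=\sqrt{(\log n)/n}$ for the upper bound.

For the lower bound, choose an interval of length $1/d$ in $[0,T/2]$ that contains a maximizer. It contains at least $1/(2td)$ grid points, each with $-\mathbb ED(s)\ge V-K$. Jensen's inequality over these points gives $\mathbb E\log Z\ge V-K-\log2$. □

### A.3 Proof of Theorem 2

Write $a=\|\nabla U(x)\|^2$. Letting $s\downarrow0$ in Definition 1 gives $\Delta U(x)\ge2d/K$. Thus $a/d$ and $\nu$ lie in compact subsets of $(0,\infty)$. For uniformity, it suffices to treat sequences along which $a/d\to\bar a$ and $\nu\to\bar\nu$.

**Part 1: Distant arcs.** Stability gives $\mathbb ED(s_k)\ge d\sigma(s_k)/K$, and $d\sigma(s_k)\ge(|k|-1)/2$. For a small fixed $\lambda$, (6) yields $\mathbb EZ_k^\lambda\le Ce^{-c|k|}$. Hence

$$\mathbb E\Big(\sum_{|k|\ge R}Z_k\Big)^\lambda\le Ce^{-cR},\qquad \mathbb EZ^\lambda\le C. \tag{7}$$

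The arc $\mathcal T_0$ has at least $1/(td)$ points. By convexity, $1/Z$ is at most the average of $e^{D(s)}$ over that arc, so $\mathbb E[1/Z]\le C$ by (5). It follows that $\log Z$ is uniformly integrable.

**Part 2: Near arcs.** Fix an integer $R$ and let $|s|\le R/d$. Put

$$\widetilde D(s)=\nabla U(x)\cdot W_s+\tfrac12|s|\,\Delta U(x).$$

The difference $D(s)-\widetilde D(s)$ is the sum of three terms.

- The term $D(s)-\mathbb ED(s)-\nabla U(x)\cdot(X(s)-x)$ is centered. By the Poincaré inequality, its variance is at most $K^2ds^2$.
- The term $\nabla U(x)\cdot(X(s)-x-W_s)$ is centered, with variance $as^2/T$.
- By (3), the term $\mathbb ED(s)-\frac12|s|\Delta U(x)$ has absolute value at most $Kd(|s|^{3/2}+s^2/T)$.

Since $Td\to\infty$, all three vanish in $L^2$, uniformly over these $s$. The variables $e^{-D(s)}$ and $e^{-\widetilde D(s)}$ are bounded in $L^2$, by Lemma 8 and the Gaussian moment formula respectively. The inequality $|e^{-y}-e^{-y'}|\le|y-y'|(e^{-y}+e^{-y'})$ now gives

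$$\sup_{|s|\le R/d}\mathbb E\big|e^{-D(s)}-e^{-\widetilde D(s)}\big|\to0.$$

The process $B_y=-\nabla U(x)\cdot W_{y/a}$ is a two-sided standard Brownian motion, and $-\widetilde D(s)=B_{as}-\nu|as|/2$. Up to an error vanishing in $L^1$, the quantity $(a/d)\sum_{-R\le k<R}Z_k$ is therefore a Riemann sum of mesh $at\to0$. It converges in law to

$$\int_{-R\bar a}^{R\bar a}e^{B_y-\bar\nu|y|/2}\,dy.$$

By (7), we may let $R\to\infty$. Thus $(a/d)Z$ converges in law to the same integral over $\mathbb R$.

**Part 3: Evaluation.** Let $\Gamma_\nu$ denote a gamma variable of shape $\nu$ and rate one. The identity of Dufresne (1990) states that, for $\nu>0$,

$$\int_0^\infty e^{B_y-\nu y/2}\,dy\overset{\rm law}=\frac2{\Gamma_\nu}.$$

The two half-lines are independent, so

$$\frac adZ\ \Rightarrow\ \frac2{\Gamma_{\bar\nu}}+\frac2{\Gamma'_{\bar\nu}}=\frac{2(\Gamma_{\bar\nu}+\Gamma'_{\bar\nu})}{\Gamma_{\bar\nu}\Gamma'_{\bar\nu}}.$$

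The sum in the numerator is gamma of shape $2\bar\nu$, and $\mathbb E\log\Gamma_\nu=\psi(\nu)$. Uniform integrability gives

$$\mathbb E\log(aZ/d)\to\log2+\psi(2\bar\nu)-2\psi(\bar\nu).$$

Since $\ell=\log(aZ/d)-\log(at)$, the theorem follows. □

### A.4 Proof of Corollary 3

The assumptions imply $\|\nabla f(x)\|\le C\sqrt d$ and $|\Delta f(x)|\le Cd$. Hence the first two derivatives of $\varepsilon\mapsto\mathcal S(U+\varepsilon f\mid x)$ are uniformly bounded.

The function $\varepsilon\mapsto\mathcal L(U+\varepsilon f\mid x)$ is convex, and it is differentiable because $f$ grows at most quadratically. Its derivative at zero lies between its difference quotients at $\pm h$. By Theorem 2, the two derivatives in the statement differ by at most $Ch+o(1)/h$. Let $d\to\infty$ and then $h\to0$.

With $g(\nu)=\psi(2\nu)-2\psi(\nu)$, direct differentiation gives

$$\partial_\varepsilon\mathcal S=\frac{g'(\nu)\Delta f-2(1+\nu g'(\nu))\nabla U\cdot\nabla f}{\|\nabla U\|^2}.$$

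Since $g'(1)=2\psi'(2)-2\psi'(1)=-2$, we obtain (2). □

## B Proof of the excess-loss theorem

### B.1 Two properties of smooth data

**Lemma 9 (Pointwise integration by parts).** *Under the assumptions of Theorem 6,*

$$\mathbb E(\Delta U-\nabla U\cdot\nabla U_*)^2\le2K^2d.$$

*The same bound holds with $U=U_*$.*

*Proof.* For a compactly supported $C^2$ vector field $b$, two integrations by parts give

$$\mathbb E(\operatorname{div}b-b\cdot\nabla U_*)^2=\mathbb E\sum_{i,j}\partial_ib_j\,\partial_jb_i+\mathbb E\,b^\top\nabla^2U_*\,b.$$

Take $b=\chi\nabla U$, with smooth cutoffs $\chi\uparrow1$ satisfying $\|\nabla\chi\|_\infty\to0$. Fatou's lemma gives the bound $K^2d+K\mathbb E\|\nabla U\|^2\le2K^2d$.

For $U=U_*$, it remains to check that $\mathbb E\|\nabla U_*\|^2\le Kd$. This follows by applying Cauchy–Schwarz and the same limit to

$$\mathbb E\chi^2\|\nabla U_*\|^2=\mathbb E\chi^2\Delta U_*+2\mathbb E\chi\nabla\chi\cdot\nabla U_*.\qquad\square$$

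The next lemma shows that if small noise raises the true energy, then so does larger noise, except at exponentially rare points.

**Lemma 10 (From small noise to large noise).** *Let $p=e^{-U_*}$ be a density with $U_*\in\mathcal U_K$, and set*

$$\mathcal A=\{x:\|\nabla U_*(x)\|^2\le Kd,\ \Delta U_*(x)\ge d/(2K)\}.$$

*Outside a set of $p$-probability at most $Ce^{-cd}$, every $x\in\mathcal A$ satisfies $P_sU_*(x)-U_*(x)\ge cds$ for all $s\le2K^2$.*

*Proof.* Put $s_0=(3/(8K^2))^2$. By (3), $P_sU_*-U_*\ge ds/(8K)$ on $\mathcal A$ for $s\le s_0$. In particular, (4) applies at $s_0$.

Let $h=\sqrt p\,\mathbf 1_{\mathcal A}$. Inner products and norms below are in $L^2(dx)$. The arithmetic–geometric mean inequality gives

$$\sqrt{p(x)p(y)}\le\tfrac12\big(p(x)^{1-\lambda}p(y)^\lambda+p(x)^\lambda p(y)^{1-\lambda}\big).$$

By symmetry of the Gaussian kernel and (4), for some $c_1>0$,

$$\|P_{s_0/2}h\|^2=\langle h,P_{s_0}h\rangle\le\int_{\mathcal A}p(x)\,\mathbb Ee^{-\lambda(U_*(x+\sqrt{s_0}\xi)-U_*(x))}\,dx\le e^{-c_1d}.$$

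The operators $P_s$ form a semigroup of self-adjoint contractions. For $s\ge s_0$, Jensen's inequality and Cauchy–Schwarz therefore give

$$\int_{\mathcal A}p\,e^{-(P_sU_*-U_*)/2}\le\langle h,P_s\sqrt p\rangle\le\|P_sh\|\le e^{-c_1d/2}.$$

By Markov's inequality, the set $\mathcal A\cap\{P_sU_*-U_*\le c_1d/2\}$ has probability at most $e^{-c_1d/4}$. Take a union bound over a grid in $[s_0,2K^2]$ of mesh $c_1/(2K)$. Outside the resulting set, (3) gives $P_sU_*-U_*\ge c_1d/4$ throughout that interval, which proves the claim. □

### B.2 Proof of Theorem 6

**Part 1.** Put $\tilde\nu=\nabla U\cdot\nabla U_*/\|\nabla U\|^2$. By Lemma 9, on the event of stability, $\nu-\tilde\nu\to0$ and $\Delta U_*/\|\nabla U_*\|^2\to1$ in probability. There $\nu$ stays in a compact subset of $(0,\infty)$. By Theorem 2, the excess loss equals

$$\log\frac{\|\nabla U_*\|^2}{\|\nabla U\|^2}+g(\tilde\nu)-g(1)$$

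up to an error vanishing in probability. The ratio of squared norms is $\tilde\nu^2/\cos^2\vartheta$, and $g(1)=1+\gamma$. This expression is therefore $\mathcal D$.

**Part 2.** Brownian scaling and Dufresne's identity give, for $\beta>0$,

$$\mathbb E\log\int_{\mathbb R}e^{\beta(B_y-|y|/2)}\,dy=H(1/\beta)+1+\gamma+\log2.$$

By Hölder's inequality, the left side is strictly convex in $\beta$. Since $H(1)=H'(1)=0$, we have $H\ge0$, with equality only at $1$. Thus $\mathcal D\ge0$, and equality means $\vartheta=0$ and $\tilde\nu=1$.

**Part 3.** By Lemma 9 and Chebyshev's inequality, $\Delta U_*\ge\|\nabla U_*\|^2-d/(2K)$ outside an event of probability $C/d$. The gradient bounds then place $X$ in $\mathcal A$, and Lemma 10 gives $P_sU_*-U_*\ge cds$ outside a further event of probability $Ce^{-cd}$. Finally,

$$P_s(U-U_*)-(U-U_*)\ge-\varepsilon_0ds/2.$$

Take $\varepsilon_0=c$ and $K'=\max(K,2/c)$. □

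## C Proof of the separation theorem

In this appendix, $c$ and $C$ may also depend on $\phi$. Norms of functions are taken under the data distribution.

### C.1 Reduction to a radial weight

Write $U=U_0$ and $f=\partial_\theta U_\theta|_0=\frac12\phi'(u)\,x^\top Ax$, so that $\mathbb Ef=0$. For one pool, put

$$\dot\ell=f(X_0)-\sum_jw_jf(X_j),\qquad G(x)=\mathbb E[\dot\ell\mid X_0=x].$$

Because the sampler hides the origin, $\sum_jw_jf(X_j)$ is a conditional expectation of $f(X_0)$. The same holds with $\partial_\theta^2U_\theta$ in place of $f$. Consequently,

$$\mathbb E\,\partial_\theta^2\ell=\mathbb E\dot\ell^2=\mathbb E[fG]\ge\mathbb EG^2,\qquad\|G\|_4\le2\|f\|_4.$$

We can write $G(x)=\operatorname{tr}(AM(x))$, where $M$ does not depend on $A$ and $M(Ox)=OM(x)O^\top$ for every orthogonal $O$. Thus $M(x)$ is a combination of $I_d$ and $xx^\top$ with radial coefficients. Since $\operatorname{tr}A=0$,

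$$G(x)=\mu(u)f(x),$$

for a function $\mu$ that does not depend on $A$.

Let $\widetilde{\mathbb E}$ denote expectation under the data law reweighted by $f^2$. The mean of $N$ conditionally independent copies of $\dot\ell$ has variance $(1-1/N)\mathbb EG^2+\mathbb E[fG]/N$. Hence

$$\mathrm{eff}=\frac{(\widetilde{\mathbb E}\mu)^2}{(1-\frac1N)\widetilde{\mathbb E}\mu^2+\frac1N\widetilde{\mathbb E}\mu}\le\min\left\{\frac{(\widetilde{\mathbb E}\mu)^2}{\widetilde{\mathbb E}\mu^2},\ N\widetilde{\mathbb E}\mu\right\}. \tag{8}$$

The density of $u$ is proportional to $u^{-1}e^{-d(\phi(u)-\log u)/2}$, and reweighting multiplies it by $(u\phi'(u))^2$. Both laws converge in total variation to the log-uniform law on $[1,\Lambda]$. Both give mass at most $Ce^{-cd}$ to the complement of $I=[1/2,2\Lambda]$.

We also have $\|f\|_4\le Cd$ and $\|f\|_2\ge c$. The second bound follows from $\mathbb E(\omega^\top A\omega)^2=2\operatorname{tr}(A^2)/(d(d+2))$ for uniform $\omega$ on the sphere. Finally,

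$$\begin{aligned}\nabla U&=\phi'x,&\Delta U&=d\phi'+2u\phi'',\\ \nabla f&=\phi'Ax+\phi''\frac{x^\top Ax}d\,x,&\Delta f&=\Big(\phi''+\frac{4\phi''+2u\phi'''}d\Big)x^\top Ax.\end{aligned} \tag{9}$$

To compute $\mu$ at a given $x$, we are free to choose

$$A=\frac{d\,\omega\omega^\top-I_d}{d-1},\qquad\omega=x/\|x\|. \tag{10}$$

Then $Ax=x$. If $u\in[1,\Lambda]$, we obtain $f(x)=d/2$, $\nabla f(x)=0$ and $\Delta f(x)=-d/u$.

### C.2 The cycle and score matching

By (9), after enlarging $K$, the energies $U+\varepsilon f$ with $|\varepsilon|\le1/K$ belong to $\mathcal U_K$. For large $d$ their Laplacians are at least $cd$ everywhere. Enlarging $K$ again, every point with $u\in I$ is $K$-stable for them.

Apply Corollary 3 with the choice (10). It shows that $d\mu$ is bounded on $I$. On $[1,\Lambda]$ we have $\|\nabla U\|^2=d/u$ and $\nu=1-2/d$. Thus (2) gives $G(x)=2+o(1)$, and $d\mu\to4$ uniformly on that interval. Outside $I$, Cauchy–Schwarz gives

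$$\widetilde{\mathbb E}[(d\mu-4)^2;u\notin I]\le\frac{(2d+4)^2\|f\|_4^2}{\|f\|_2^2}\,\Pr(u\notin I)^{1/2}\to0.$$

Therefore $\widetilde{\mathbb E}(d\mu-4)^2\to0$. Substitution in (8) proves part 1.

For score matching, (9) shows that the estimating function $\nabla U\cdot\nabla f-\Delta f$ equals $\mu_{\rm SM}(u)f$. Here $\mu_{\rm SM}$ is uniformly bounded and equals $2/u$ on $[1,\Lambda]$. By integration by parts, the mean second derivative of the loss is $\mathbb E\|\nabla f\|^2=\mathbb E[\mu_{\rm SM}f^2]$. The efficiency thus tends to $(\mathbb Eu^{-1})^2/\mathbb Eu^{-2}$ under the log-uniform law, which is the value in part 2.

### C.3 The anchor

Fix $x$ with $u\in I$ and put $z=dv^2/u$. Write $X_j-x=v(\eta_j\omega+\eta_j^\perp)$, where $\eta_j^\perp$ is orthogonal to $\omega$. Then $\eta_j=(\zeta+\zeta_j)/\sqrt2$ for independent standard normal variables $\zeta,\zeta_j$. Expanding $\|X_j\|^2$ shows that

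$$\|\eta_j^\perp\|^2\ge d/2\ \text{ and }\ \eta_j\ge-\sqrt z/8\quad\Longrightarrow\quad\|X_j\|^2/d\ge u+v^2/4. \tag{11}$$

Passing to subsequences, we may assume that $v\ge v_0>0$ or that $v\to0$.

**Part 1: Noise bounded below.** Here constants may depend on $v_0$. By (11), $U(X_j)-U(x)\ge cd$ except with probability $Ce^{-cd}$. Draw an index $\kappa$ with probabilities $w_j$. Averaging over the data gives $\Pr(\kappa\ne0)\le CJe^{-cd}$. Since $X_\kappa$ has the data distribution,

$$\mathbb E\dot\ell^2\le\mathbb E(f(X_0)-f(X_\kappa))^2\le4\|f\|_4^2\Pr(\kappa\ne0)^{1/2}.$$

As $\log(NJ)=o(d)$, the second bound in (8) gives $\mathrm{eff}\to0$.

**Part 2: The weight for vanishing noise.** Fix a small $\delta>0$, let $u\in I_\delta=[1+\delta,\Lambda-\delta]$, and use (10). Now $z=o(d)$ and

$$\mu(u)=\mathbb E\sum_{j\ge1}w_j\big(1-f(X_j)/f(x)\big).$$

Let $\mathcal G$ be the event that $d/2\le\|\eta_j^\perp\|^2\le2d$ and $|\eta_j|\le\sqrt d$ for all $j$. Then $\Pr(\mathcal G^c)\le CJe^{-cd}$. Because $\nabla f(x)=0$ and $f$ has bounded Hessian, $|1-f(y)/f(x)|\le C\|y-x\|^2/d$. By Cauchy–Schwarz, the contribution of $\mathcal G^c$ to $d\mu$ is at most $ze^{-cd}$ in absolute value for large $d$.

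On $\mathcal G$, for large $d$, all candidates lie in the region where $\phi=\log$. Therefore

$$d\Big(1-\frac{f(X_j)}{f(x)}\Big)=\frac{d^2}{d-1}\,\frac{v^2\|\eta_j^\perp\|^2}{\|X_j\|^2}\in[z/3,3z].$$

It remains to estimate $\alpha=\mathbb E[1-w_0;\mathcal G]$.

For an upper bound, on $\mathcal G$ the condition $\eta_j\ge-\sqrt z/8$ implies $U(X_j)-U(x)\ge z/16$, by (11). Since $1-w_0\le\sum_{j\ge1}\min(1,e^{U(x)-U(X_j)})$, the Gaussian tail bound gives $\alpha\le2Je^{-z/128}$.

For a lower bound, suppose $\zeta\le0$ and $\zeta_j\le-3\sqrt z$ for some $j$. On $\mathcal G$ this implies $\|X_j\|\le\|x\|$, and hence $w_0\le1/2$. The probability of the supposition is at least an absolute constant times $\min(1,Je^{-9z})$. This dominates $\Pr(\mathcal G^c)$, because $z=o(d)$.

Write $F(z)=d\mu(u)$. We have shown that for large $d$ and absolute constants $c_0,C_0>0$,

$$c_0z\min(1,Je^{-9z})\le F(z)\le C_0z\min(1,Je^{-z/128}). \tag{12}$$

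**Part 3: The weight covers few scales.** Let $[z_-,z_+]$ be the range of $z$ for $u\in I_\delta$. We claim that, for an absolute constant $C_1$,

$$\int_{z_-}^{z_+}F\,\frac{dz}z\le C_1\Big(\int_{z_-}^{z_+}F^2\,\frac{dz}z\Big)^{1/2}. \tag{13}$$

Put $z_1=1+\log J$, $z_0=\max(z_-,z_1)$ and $b=18\cdot256$. Split the range into three pieces.

- Where $z\le z_1/9$, (12) makes $F$ comparable to $z$. Use $\int_y^{y'}dz\le(2\int_y^{y'}z\,dz)^{1/2}$.
- The piece where $z_1/9<z\le bz_0$ lies in $[z_0/9,bz_0]$, which has bounded logarithmic length. Use Cauchy–Schwarz.
- Where $z>bz_0$, we have $F\le C_0ze^{-z/256}$, so the integral is at most $256C_0e^{-18z_0}$. If this piece is nonempty, the range contains $[z_0,2z_0]$, on which $F\ge c_0e^{-18z_0}$.

This proves (13). On $[1,\Lambda]$, the reweighted law of $u$ has density $q_d/u$ with $q_d\le1/\log\Lambda$. Apply (13) on $I_\delta$ and Cauchy–Schwarz outside it. By (8),

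$$\sqrt{\mathrm{eff}}\le\frac{\widetilde{\mathbb E}\mu}{(\widetilde{\mathbb E}\mu^2)^{1/2}}\le\frac{C_1}{\sqrt{\log\Lambda}}+\big(\widetilde{\mathbb E}\,\mathbf 1_{u\notin I_\delta}\big)^{1/2}.$$

Letting $d\to\infty$ and then $\delta\to0$ proves part 3 with $C_*=C_1^2$. □
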